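\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\bA}{\mathbf A}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\BG}{\mathsf{BG}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Sparse Gaussian ICA without Genericity:\\ A Sharp Threshold}
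\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abrahamsen and Rigollet showed that an $r\times s$ mixing matrix $\bA$ can be recovered from $\bA\bA^\top$ when its support is random with density $\theta\le c/\sqrt s$ and its nonzero weights are independent Gaussians. Counting parameters suggests that a much larger density should be possible. We determine how far the density can be increased when the weights are not generic. Let $s^{1/2+\Omega(1)}\le r\le s$, keep the random support, and let the weights be arbitrary numbers with magnitudes between $1$ and $2$, or between $1$ and $s^{o(1)}$. Then recovery has a sharp threshold at
\[\theta_*=\frac12\sqrt{\frac{\log(r^2/s)}{s}}.\]
Below it, one estimator recovers $\bA$ for all weights simultaneously. Above it, weights in $\{\pm1,\pm2\}$ defeat every estimator, with any number of samples and any running time.
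\end{abstract}

\section{Introduction}

In independent component analysis (ICA) one observes a random vector $X=\bA S\in\R^r$, where $S\in\R^s$ has independent components, and looks for the mixing matrix $\bA\in\R^{r\times s}$. If the sources are standard Gaussians, then the law of $X$ reveals only $\bA\bA^\top$, and the classical identifiability theorem \cite{Com} does not apply. Abrahamsen and Rigollet \cite{AR} overcame this by assuming that $\bA$ is sparse and generic. In their ensemble $\BG(r,s,\theta)$, each entry is independently a standard Gaussian with probability $\theta$ and zero otherwise. They recover $\bA$ in polynomial time for densities up to $c/\sqrt s$.

At that density $\bA\bA^\top$ stops being sparse, so the restriction looks like a limitation of their combinatorial method. A square matrix of density $s^{-1/2}$ has only $s^{3/2}$ weights, while its covariance supplies about $s^2/2$ equations. Accordingly, \cite{AR} suggests that constant density may be within reach, and asks for weaker assumptions under which second moments determine $\bA$. In this paper we drop the assumption of generic weights and find the exact limit on the density.

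\paragraph{Previous work.}
Later identifiability theorems for Gaussian sources replace the random support by deterministic conditions \cite{ZNZ,NZDZ}. They treat $s\le r$, and they retain genericity through continuously distributed weights or a faithfulness assumption. When all weights equal $1$, the problem is related to finding the cliques of a random intersection graph. Nikoletseas, Raptopoulos and Spirakis \cite{NRS} prove uniqueness there for $s\le r^{1-\Omega(1)}$ and $s\theta^2=O(1)$. Chen, Song, Tao and Zhang \cite{CSTZ} give an efficient algorithm for tall matrices, and G\"obel, Ruff and Schiller \cite{GRS} give robust algorithms. Positive weights cannot cancel, whereas cancellation is what sets our threshold. We know of no earlier lower bound showing that recovery with a random support can become impossible near $\theta=s^{-1/2}$.

\paragraph{Our contribution.}
We prove that without genericity the density in \cite{AR} can be improved by a factor of order $\sqrt{\log s}$ and no more, and we find the leading constant. The lower bound also applies to the ensemble $\BG(r,s,\theta)$ itself after one nonzero entry in each row has been changed.

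The lower bound comes from a planted model in which one row of $\bA$ has many equally likely supports. The matching upper bound takes more work. The weights may depend on the whole support, so no concentration over the weights is available. We use a compression argument instead: extensive cancellation in $\bA\bA^\top-\bA'\bA'^\top$ would allow the random support to be predicted from a small sample of entries.

\paragraph{Notation.}
The columns and rows of $\bA$ are $\ba_j$ and $\rho_i$, with supports $I_j\subset[r]$ and $R_i\subset[s]$. The support of $\bA$ is $G\subset[r]\times[s]$, with indicator matrix $\one_G$. Primed symbols refer to a second matrix $\bA'$. For a matrix $Y$, we write $|Y|_0$ for the number of nonzero entries, $|Y|_1$ and $|Y|_\infty$ for the entrywise norms, and $|Y|_\off=\max_{i\ne i'}|Y_{ii'}|$. We put
\[k=r\theta,\qquad w=s\theta,\qquad \lambda=s\theta^2.\]
These are the expected sizes of $I_j$, $R_i$ and $R_i\cap R_{i'}$. Logarithms are natural. Limits are taken as $s\to\infty$, inequalities are asserted for large $s$, and $x\lesssim y$ means $x\le s^{o(1)}y$, uniformly over the objects in question.

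\section{Statistical model}

We observe independent copies of $X=\bA S+N$, where $S\sim\mathcal N(0,\mathbf I_s)$ and $N$ is independent centered Gaussian noise with an unknown diagonal covariance $\mathbf D$. Thus $X\sim\mathcal N(0,\bSigma)$ with $\bSigma=\bA\bA^\top+\mathbf D$.

\begin{definition}
Write $G\sim\Ber(r,s,\theta)$ if $G$ contains each element of $[r]\times[s]$ independently with probability $\theta$. Let $\cA_M(G)$ be the set of matrices with support $G$ such that $1\le|A_{ij}|\le M$ for all $(i,j)\in G$.
\end{definition}

First $G\sim\Ber(r,s,\theta)$ is drawn. Then an adversary who sees $G$ chooses $\bA\in\cA_M(G)$. The estimator does not see $G$. As in \cite{AR}, its error is
\[d(\hat\bA,\bA)=\min_\Pi|\hat\bA\Pi-\bA|_\infty,\]
where $\Pi$ ranges over signed permutation matrices. Throughout, $0<\eps<1/10$ is fixed and
\begin{equation}\label{eq:standing}
r\le s,\qquad r\theta\ge s^\eps,\qquad\theta\to0,\qquad 2\le M\le s^{o(1)}.
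\end{equation}
The case $r\le s$ is the one of primary interest in \cite{AR}.

\paragraph{Relation to dictionary learning.}
Our model is semirandom in the sense of \cite{BS}. If the rows of $\bA$ are viewed as sparse codes, it is complementary to the dictionary learning model of Awasthi and Vijayaraghavan \cite{AV}. There, most supports are adversarial and the nonzero values are random.

\section{Main result}

The threshold is $s\theta^2=\frac12\log(r\theta)$. We state the lower bound first. It holds even when $\mathbf D=0$ and the law of $X$ is known exactly.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing} and $s\theta^2\ge(\frac12+\eps)\log(r\theta)$. There is a random matrix $\bA$ with support $G\sim\Ber(r,s,\theta)$ and weights in $\{\pm1,\pm2\}$ such that
\[\sup_{\hat\bA}\ \prob\Big(d\big(\hat\bA(\bA\bA^\top),\bA\big)<\tfrac12\Big)\to0.\]
The supremum is over all estimators, including randomized ones.
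\end{theorem}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing} and $s\theta^2\le(\frac12-\eps)\log(r\theta)$. There is an estimator $\hat\bA$ such that the following holds with probability $1-o(1)$ over $G\sim\Ber(r,s,\theta)$. For every $\bA\in\cA_M(G)$ and every $\overline\bSigma$ with $\zeta:=|\overline\bSigma-\bA\bA^\top|_\off\le s^{-\eps}$,
\[d\big(\hat\bA(\overline\bSigma),\bA\big)\le4M\zeta.\]
In particular, $\bA$ is recovered exactly from $\bSigma$.
\end{theorem}

If $r\ge s^{1/2+\Omega(1)}$ and $\theta=c\sqrt{\log(r^2/s)/s}$ for a constant $c>0$, then $s\theta^2=(2c^2+o(1))\log(r\theta)$. So recovery is possible for $c<\frac12$ and impossible for $c>\frac12$. For square matrices the threshold is $\frac12\sqrt{(\log s)/s}$.

The construction behind Theorem~\ref{thm:lower} also shows that Gaussian weights are close to weights for which recovery fails.

\begin{corollary}\label{cor:BG}
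Under the assumptions of Theorem~\ref{thm:lower}, let $\bA\sim\BG(r,s,\theta)$. An adversary can replace at most one nonzero entry in each row by another nonzero number so that no estimator, given the resulting covariance, finds the support up to column permutation with probability above $\frac12+o(1)$.
\end{corollary}

\paragraph{Finite samples.}
The covariance $\overline\bSigma$ of $n\ge\log s$ samples satisfies the standard bound $|\overline\bSigma-\bSigma|_\infty=O(|\bSigma|_\infty\sqrt{(\log s)/n})$ with probability $1-o(1)$; see \cite[Appendix C]{AR}. So Theorem~\ref{thm:upper} applies once $n\ge s^{3\eps}|\bSigma|_\infty^2$. For $r=s$, $\mathbf D=0$, $\theta=s^{-\alpha}$ with $\frac12<\alpha<1$, and $n=s^{2\beta}$, it suffices that $\beta>1-\alpha$. The condition in \cite{AR} is $\beta>\max(3-4\alpha,1-\alpha)$. That result is for Gaussian weights and an efficient algorithm, whereas our estimator is an exhaustive search.

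\section{Construction}

Suppose that the first row of $\bA$ can be moved from a support $Q_1$ to a disjoint support $Q_2$ without changing $\bA\bA^\top$. Then no other row meets $Q_1\cup Q_2$ in exactly one element. In coding theory such a set is called a stopping set \cite{DPTRU}. A typical union of two row supports is met exactly once by about $2r\lambda e^{-2\lambda}$ rows. This is much smaller than $w$, the number of elements of $Q_2$ at our disposal, precisely when $e^{2\lambda}\gg k$. We make this heuristic rigorous by planting the stopping sets and showing that the planting cannot be detected.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $q\ge2$. Draw $m$ from $\Bin(s,\theta)$ conditioned on $|m-w|\le w^{2/3}$, an event of probability $1-o(1)$. The estimates below are uniform in $m$. Let $Q=(Q_1,\dots,Q_q)$ be uniformly random disjoint $m$-subsets of $[s]$.

\paragraph{Step 1: the planted rows.}
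Let $\pi$ be the law of a set $R\subset[s]$ containing each element independently with probability $\theta$. Under $\pi$, the variables $x_a=|R\cap Q_a|$ are independent with law $\Bin(m,\theta)$. Write $p_0,p_1$ for the probabilities of the values $0,1$, and put $p=p_0+p_1$. For $\xi\in\{0,1\}$ define
\[g_\xi(x)=\frac p{p_\xi}\one\{x=\xi\}+\one\{x\ge2\},\qquad
L_Q(R)=\sum_{\xi=0,1}\frac{p_\xi}p\prod_{a=1}^qg_\xi(x_a).\]
We have $\E_\pi g_\xi(x_a)=1$ and $\sum_\xi(p_\xi/p)g_\xi\equiv1$. Also $p_1/p_0=(1+o(1))\lambda$, so $p/p_\xi\le2\lambda$. Hence:
\begin{enumerate}[(i)]
\item $\E_\pi[L_Q\mid R\cap Q_1]=1$, and in particular $L_Q$ is a probability density;
\item $L_Q(R)=0$ if both $0$ and $1$ occur among $x_1,\dots,x_q$;
\item $0\le L_Q\le(2\lambda)^q$, and $L_Q(R)=1$ unless at least two of the $x_a$ are at most $1$.
\end{enumerate}
Put $F_Q=L_Q-1$. Since $p\le2\lambda e^{-m\theta}$, property (iii) gives
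\begin{equation}\label{eq:v}
v:=\E_\pi F_Q^2\le q^2p^2(2\lambda)^{2q}\le e^{-(2-o(1))\lambda}\le k^{-1-\eps}.
\end{equation}
Given $Q$, draw $R_2,\dots,R_r$ independently with density $L_Q$. Let $G_a$ be the support with these rows and with first row $Q_a$. By symmetry, all $G_a$ have the same law.

\paragraph{Step 2: the planting is undetectable.}
Condition on $Q_1$, and let $Q'$ be a conditionally independent copy of $Q$. The $\chi^2$-divergence of the law of $(R_2,\dots,R_r)$ from $\pi^{\otimes(r-1)}$ satisfies
\[1+\chi^2=\E_{Q,Q'}\big(1+\E_\pi F_QF_{Q'}\big)^{r-1}.\]
Let $O=(Q_2\cup\dots\cup Q_q)\cap(Q'_2\cup\dots\cup Q'_q)$. We claim that
\begin{equation}\label{eq:corr}
\E_\pi F_QF_{Q'}\le v|O|/m.
\end{equation}
This is a version of the maximal correlation bound for partial sums \cite{DKS}. Expand $F_Q$ in the orthonormal Fourier basis of the product measure $\pi$, indexed by sets $Y\subset[s]$. Only sets $Y\subset Q_1\cup O$ contribute to \eqref{eq:corr}, and the coefficients with $Y\subset Q_1$ vanish by (i). The coefficients are constant on the orbits of the permutations that preserve each $Q_a$. In the orbit of a contributing set $Y$, a fraction at most $|O|/m$ of the sets lie in $Q_1\cup O$, as one sees by following one element of $Y\setminus Q_1$ under a random permutation. Thus $\sum_{Y\subset Q_1\cup O}\hat F_Q(Y)^2\le v|O|/m$. The same holds for $Q'$, and Cauchy--Schwarz gives \eqref{eq:corr}.

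By \eqref{eq:v}, $u:=rv/m\le2k^{-\eps}/\lambda$. The variable $|O|$ is hypergeometric with mean at most $2q^2\lambda$. Its moment generating function is at most that of the corresponding binomial \cite{Hoe}, so
\[1+\chi^2\le\E e^{u|O|}\le\exp\big(2q^2\lambda(e^u-1)\big)\le\exp(8q^2k^{-\eps})\to1.\]
Therefore the law of $G_a$ is within $o(1)$ of $\Ber(r,s,\theta)$ in total variation.

\paragraph{Step 3: the weights.}
For $i\ge2$, put $\xi_i=1$ if $|R_i\cap Q_a|=1$ for some $a$, and $\xi_i=0$ otherwise. Choose weights in $\{\pm1,\pm2\}$ on $R_i$ whose sum over $R_i\cap Q_a$ equals $\xi_i$ for every $a$. For intersections of size $0$ or $1$ this is possible by (ii). For larger ones use
\[0=1-1=2-1-1,\qquad 1=2-1=1+1-1,\]
and append pairs $1,-1$. Let $\bA_a$ have these rows, with the indicator of $Q_a$ as its first row. The first row of $\bA_a\bA_a^\top$ is $(m,\xi_2,\dots,\xi_r)$. So $\bA_a\bA_a^\top$ does not depend on $a$.

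Under $\Ber(r,s,\theta)$, the probability that two column supports agree on rows $2,\dots,r$ is at most $s^2e^{-k}$. By Step 2, this probability is $o(1)$ in the planted model too. Outside this event, the integer matrices $\bA_1,\dots,\bA_q$ are at mutual distance $d\ge1$. Take $\bA=\bA_a$ with $a$ uniform and independent. Then every estimator succeeds with probability at most $1/q+o(1)$.

Finally, couple $G_a$ with $G\sim\Ber(r,s,\theta)$ so that they agree with probability $1-o(1)$, and use $\bA=\one_G$ when they disagree. Letting $q\to\infty$ slowly proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BG}]
Take $q=2$ in Steps 1 and 2. Give rows $2,\dots,r$ independent Gaussian weights. Place the same standard Gaussian $m$-vector on $Q_1$ and on $Q_2$ to obtain two candidate first rows $\rho,\rho'$. With either candidate, the matrix is within $o(1)$ of $\BG(r,s,\theta)$ in total variation. By (ii), a row $i\ge2$ that meets $Q_1\cup Q_2$ does so at least twice. Change one of these entries so that $\langle\rho_i,\rho-\rho'\rangle=0$. The new entry is nonzero almost surely. The two matrices now have the same covariance, and we conclude as in Step 3.
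\end{proof}

\section{Structure of the mixing matrix}

From now on we assume the hypotheses of Theorem~\ref{thm:upper}. Set
\[\Lambda=\log^2s,\qquad\sigma=k^{-\eps/5},\qquad h=\sigma^2k.\]
We have $\theta k\le\theta w=\lambda\lesssim1$, and every fixed positive power of $\sigma$ is $s^{-\Omega(1)}$. The constant $\frac12$ enters only through the estimate
\begin{equation}\label{eq:half}
(1-\theta)^{2w(1+k^{-1/3})}\ge(1-o(1))k^{-1+2\eps}.
\end{equation}

We need to express that $G$ cannot be predicted from a short description. The descriptions that we use have the following form.

\begin{definition}
A \emph{sketch} consists of matrices $U,V\in\R^{r\times2s}$ and $W\in\R^{r\times s}$ with entries in $s^{-3}\mathbb Z\cap[-s,s]$, a set $\cH\subset[2s]\times[s]$, and a bit $\eta\in\{0,1\}$. Its \emph{size} is $|U|_0+|V|_0+|W|_0+|\cH|$. Its \emph{output} is the $r\times s$ matrix $Y$ with $Y_{ij}=0$ if row $i$ of $W$ is nonzero, and otherwise
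\[Y_{ij}=\sum_{i'}\ \sum_{f:(f,j)\notin\cH}U_{if}\,\big(V+\eta[\one_G\ \one_G]\big)_{i'f}\,W_{i'j}.\]
\end{definition}

\begin{condition}[Regularity]
A support $G$ is \emph{regular} if the following hold.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item All $|R_i|/w$ and $|I_j|/k$ are within $k^{-1/3}$ of $1$. The supports of two distinct rows, or of two distinct columns, have at most $\Lambda$ common elements.
\item $|G\cap(\cS\times L)|\le2\theta|\cS||L|+\Lambda(|\cS|+|L|)$ for all $\cS\subset[r]$ and $L\subset[s]$.
\item For all $L_0\subset L\subset[s]$, the number of rows $i$ such that $R_i\cap L=\{j\}$ for some $j\in L_0$ is at least $\frac12k|L_0|(1-\theta)^{|L|}-\Lambda|L|$.
\item For all $j$ and $i_1,i_2\in I_j$, some row $i_3$ has $R_{i_3}\cap(R_{i_1}\cup R_{i_2})=\{j\}$.
\item The output of every sketch of size $\nu$ satisfies $\sum_{(i,j)\in G}|Y_{ij}|\le2\theta|Y|_1+\Lambda\nu|Y|_\infty$.
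\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:regular}
$G\sim\Ber(r,s,\theta)$ is regular with probability $1-o(1)$.
\end{theorem}

Regularity is invariant under column permutations. We record two consequences of (R2). Integrating over level sets gives, for nonnegative vectors $x,y$,
\begin{equation}\label{eq:mix}
\sum_{(i,j)\in G}x_iy_j\lesssim\theta|x|_1|y|_1+|x|_1|y|_\infty+|x|_\infty|y|_1.
\end{equation}
Also, if $|T|\le3k$, then $L=\{l:|I_l\cap T|\ge h\}$ satisfies $h|L|\le(6\theta k+\Lambda)|L|+\Lambda|T|$. Hence
\begin{equation}\label{eq:few}
|\{l:|I_l\cap T|\ge h\}|\lesssim|T|/h\lesssim\sigma^{-2}.
\end{equation}

Now let $G$ and $G'$ be regular, with no assumption on how they are related. List their column supports as $J_l=I_l$ and $J_{s+l}=I'_l$ for $l\in[s]$. Our main tool says that a product of three sparse matrices cannot concentrate on $G$ once large overlaps have been removed.

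\begin{lemma}\label{lem:sample}
Let $T_1,\dots,T_s\subset[r]$ have size at most $3k$, and put $\cH=\{(f,j):|J_f\cap T_j|\ge h\}$. Let $U,V\in[-M,M]^{r\times2s}$ have $f$th columns supported in $J_f$, and let $W\in[-M,M]^{r\times s}$ have $j$th column supported in $T_j$. Define
\[Z_{ij}=\sum_{i'\ne i}\ \sum_{f:(f,j)\notin\cH}U_{if}V_{i'f}W_{i'j}.\]
If $U$ has $m$ nonzero rows and $\eta\in\{0,1\}$, then
\begin{multline*}
\sum_{(i,j)\in G}|Z_{ij}|\lesssim\theta|Z|_1+\sqrt\sigma\,kwm+\sigma k|U|_0\\
+\sigma^{-2}\Big(\big|V-\eta[\one_G\ \one_G]\big|_0+\sum_j|T_j|\Big)+1.
\end{multline*}
If $U,V,W$ are nonnegative, the term $\sqrt\sigma\,kwm$ may be omitted.
\end{lemma}

Theorem~\ref{thm:regular} and Lemma~\ref{lem:sample} are proved in Appendix~\ref{app:structure}.

\section{Proof of recovery}

The estimator minimizes $|\overline\bSigma-\bA'\bA'^\top|_\off$ over the compact set of all $\bA'\in\cA_M(G')$ with $G'$ regular. By Theorem~\ref{thm:regular} and the triangle inequality, Theorem~\ref{thm:upper} reduces to a deterministic statement.

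\begin{theorem}\label{thm:det}
Let $G,G'$ be regular, $\bA\in\cA_M(G)$ and $\bA'\in\cA_M(G')$. If $E=\bA\bA^\top-\bA'\bA'^\top$ satisfies $|E|_\off\le2\zeta\le2s^{-\eps}$, then $d(\bA',\bA)\le4M\zeta$.
\end{theorem}

We first show that the two matrices are close on average. We then show that their supports are equal, and finally compare their weights.

\paragraph{Alignment.}
By (R1), the pairs $(j,l)$ with $|I_j\cap I'_l|>0.6k$ form a partial matching. Permute the columns of $\bA'$ so that all these pairs have $j=l$. Change their signs so that, for each $j$, we have $A_{ij}A'_{ij}>0$ for at least half of the $i\in I_j\cap I'_j$. These conventions are symmetric in $\bA$ and $\bA'$. Let $B=\bA-\bA'$, with columns $\bb_j$ and rows $\beta_i$, and put
\[c_j(t)=|\{i:|B_{ij}|\ge t\}|,\qquad D(t)=\sum_jc_j(t).\]
Note that $|B_{ij}|\ge1$ on the symmetric difference $G\triangle G'$.

Call $l$ a \emph{partner} of $j$ if $|I_j\cap I'_l|\ge h$. By \eqref{eq:few}, each $j$ has $\lesssim\sigma^{-2}$ partners. Let $I_j^\circ$ consist of the $i\in I_j$ that lie in $I'_l$ for at most one partner $l$. By (R1), $|I_j\setminus I_j^\circ|\lesssim\sigma^{-4}$. Define
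\[N_j=\ba_j\ba_j^\top-\sum_{l\text{ partner of }j}\ba'_l\ba_l'^\top,\qquad\text{restricted to }I_j^\circ\times I_j^\circ.\]

\subsection{Approximate recovery}

\begin{lemma}\label{lem:N}
Let $\cS\subset[r]$ have size $m\ge k^\eps/\theta$. For any vectors $x_j\in[-M,M]^{I_j^\circ}$,
\[\sum_j\sum_{i\in\cS\cap I_j^\circ}|(N_jx_j)(i)|\lesssim\sqrt\sigma\,kwm.\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sample} with $T_j=I_j$, $\eta=0$ and $V=[\bA\ \bA']$. Let $W$ have columns $x_j$, extended by zero, and let $U$ be $[\bA\ {-\bA'}]$ with the rows outside $\cS$ set to zero. Then $\cH$ consists of the pairs $(j,j)$ and the pairs $(s+l,j)$ with $l$ a partner of $j$. Define $H_{ij}$ like $Z_{ij}$, but summing over the $f$ with $(f,j)\in\cH$. For $i\in\cS$,
\begin{equation}\label{eq:ZH}
|Z_{ij}+H_{ij}|=\Big|\sum_{i'\ne i}E_{ii'}W_{i'j}\Big|\lesssim\sigma k.
\end{equation}
Each pair in $\cH$ contributes $\lesssim k^2$ to $|H|_1$. Since $wm\ge\sigma^{-5}s$, we get
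\[\theta|Z|_1\lesssim\sigma kwm+\theta s\sigma^{-2}k^2\lesssim\sigma kwm.\]
The last three terms in Lemma~\ref{lem:sample} are $\lesssim\sigma kwm+\sigma^{-2}sk\lesssim\sigma kwm$. So $\sum_G|Z_{ij}|\lesssim\sqrt\sigma\,kwm$, and by \eqref{eq:ZH} the same bound holds for $H$. Finally, for $i\in\cS\cap I_j^\circ$, the difference between $H_{ij}$ and $(N_jx_j)(i)$ is one diagonal term, of magnitude $\lesssim1$.
\end{proof}

To pass from products of weights to weights we use an elementary fact.

\begin{lemma}\label{lem:ratio}
Let $0\le u\le1/20$ and $z\in\R^I$. Suppose that for all $i_1,i_2\in I$ there is $i_3\in I$ such that $z_{i_1}z_{i_3}$ and $z_{i_2}z_{i_3}$ lie in $[1-u,1+u]$. Then either all $z_i$ are within $2u$ of $1$, or all are within $2u$ of $-1$.
\end{lemma}
\begin{proof}
All ratios $z_{i_1}/z_{i_2}$ lie in $[\frac{1-u}{1+u},\frac{1+u}{1-u}]$, so all signs agree. Writing $z_i^2=(z_iz_{i_3})(z_i/z_{i_3})$ for a suitable $i_3$ gives $\frac{1-u}{\sqrt{1+u}}\le|z_i|\le\frac{1+u}{\sqrt{1-u}}$.
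\end{proof}

\begin{lemma}\label{lem:partner}
Let $0<t\le1$, and let $e_j(t)$ count the entries of $N_j$ of magnitude greater than $t/(10M)$. Then $c_j(t)\le300e_j(t)/k+32k^{2/3}$.
\end{lemma}
\begin{proof}
Call $i\in I_j^\circ$ good if row $i$ of $N_j$ has at most $k/10$ such entries. The number $b$ of elements of $I_j$ that are not good is at most $10e_j(t)/k+k^{2/3}$. It suffices to show $c_j(t)\le30b+2k^{2/3}$. This is clear if $b>k/10$, since $c_j(t)\le3k$.

Otherwise there are at least $0.8k$ good rows. For any good $i_1,i_2$ there is a good $i_3$ such that $N_j(i_1,i_3)$ and $N_j(i_2,i_3)$ have magnitude at most $u=t/(10M)$. The corresponding entries of $\ba_j\ba_j^\top$ have magnitude at least $1$, so the three rows lie in the same partner. Thus one set $I'_l$ contains all good rows, and the alignment forces $l=j$. Apply Lemma~\ref{lem:ratio} to $z_i=A'_{ij}/A_{ij}$ on the good rows. The alignment excludes the sign $-1$, so $|B_{ij}|\le2uM<t$ for good $i$. At most $2b+2k^{2/3}$ elements of $I_j\cup I'_j$ are not good.
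\end{proof}

\begin{lemma}\label{lem:close}
$D(t)\lesssim\sqrt\sigma\,sk/t^2$ for $0<t\le1$, and $|B|_1\lesssim\sigma^{1/6}sk$.
\end{lemma}
\begin{proof}
Restrict all vectors to $I_j^\circ$. Let $y=\sum_l\pm\ba'_l$, with independent uniform signs and $l$ ranging over the partners of $j$. The summands have disjoint supports, so $|y|_\infty\le M$ and
\[\|N_j\|_F^2=\ba_j^\top N_j\ba_j-\E\,y^\top N_jy\le2M\max_{|x|_\infty\le M}|N_jx|_1.\]
Lemma~\ref{lem:N} with $\cS=[r]$ gives $\sum_j\|N_j\|_F^2\lesssim\sqrt\sigma\,sk^2$. Since $e_j(t)\lesssim\|N_j\|_F^2/t^2$, the first claim follows from Lemma~\ref{lem:partner}. For the second, take $t=\sigma^{1/6}$ in $|B|_1\lesssim tsk+D(t)$.
\end{proof}

\begin{lemma}\label{lem:rows}
If $t\gtrsim1$, then fewer than $k^\eps/\theta$ rows of $B$ have more than $1/\theta$ entries of magnitude at least $t$.
\end{lemma}
\begin{proof}
Suppose that the set $\cS$ of such rows has size $m\ge k^\eps/\theta$. For $i\in I_j^\circ$ we claim that
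\begin{equation}\label{eq:entry}
k|B_{ij}|\lesssim|(N_j\ba_j)(i)|+|\bb_j|_1+1,
\end{equation}
where $\ba_j$ is restricted to $I_j^\circ$. If $j$ is not its own partner, then $|\bb_j|_1\ge k/2$ and this is clear. Otherwise, with inner products over $I_j^\circ$,
\[(N_j\ba_j)(i)=B_{ij}\langle\ba_j,\ba_j\rangle+A'_{ij}\langle\bb_j,\ba_j\rangle-\sum_{l\ne j\text{ partner of }j}A'_{il}\langle\ba'_l,\ba_j\rangle.\]
The sum has at most one nonzero term, and $|I'_l\cap I_j|\le\Lambda+|I_j\setminus I'_j|\le\Lambda+|\bb_j|_1$ for $l\ne j$. As $\langle\ba_j,\ba_j\rangle\ge k/2$, this proves \eqref{eq:entry}.

By \eqref{eq:mix} and Lemma~\ref{lem:close},
\[\sum_{(i,j)\in G,\ i\in\cS}|\bb_j|_1\lesssim(\theta m+1)|B|_1+mk\lesssim\sigma^{1/6}kwm.\]
The number of $(i,j)\in G$ with $i\notin I_j^\circ$ is $\lesssim\sigma^{-4}s\le\sigma wm$. Summing \eqref{eq:entry} and using Lemma~\ref{lem:N}, we obtain $\sum_{(i,j)\in G,\,i\in\cS}|B_{ij}|\lesssim\sigma^{1/6}wm$. By symmetry the same holds with $G'$ in place of $G$. But the two sums add up to at least $tm/\theta\gtrsim wm$, a contradiction.
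\end{proof}

\subsection{Exact recovery}

A discrepancy at an entry $(i',j)$ affects about $k$ entries $E_{ii'}$, and each of these effects must be cancelled by another column. The next lemma limits the supply of cancellations.

\begin{lemma}\label{lem:cover}
Let $G\triangle G'\subset P\subset G\cup G'$ with $1\le|P|\lesssim\sqrt\sigma\,sk$, and let $T_j\times\{j\}\subset P$ for every $j$. Call a triple $(i,i',j)$ with $i\in I_j$ and $i'\in T_j\setminus\{i\}$ \emph{covered} if there are $l\in[s]$ and $f\in\{l,s+l\}$ such that
\[(i,l)\in P,\qquad i,i'\in J_f,\qquad|J_f\cap T_j|<h.\]
Then the number of covered triples is $\lesssim\sqrt\sigma\,k|P|$.
\end{lemma}
\begin{proof}
Use the nonnegative case of Lemma~\ref{lem:sample} with $U=[\one_{P\cap G}\ \one_{P\cap G'}]$, $V=[\one_G\ \one_{G'}]$, $\eta=1$ and $W_{i'j}=\one\{i'\in T_j\}$. The number of covered triples is at most $\sum_GZ_{ij}$. Apply \eqref{eq:mix} to $G$ and $G'$, with $x$ and $y$ the row and column counts of $P$. This gives
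\[\theta|Z|_1\lesssim\theta^2|P|^2+\theta w|P|\lesssim\sqrt\sigma\,k|P|.\]
Since $G\triangle G'\subset P$, the other terms are $\lesssim(\sigma k+\sigma^{-2})|P|\lesssim\sigma k|P|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose that $G\ne G'$, so that $D(1)\ge1$. We first find three scales at which $B$ has about the same number of large entries. Put $K=100M^2\Lambda$ and $q=\lceil\sqrt{\log s/\log K}\,\rceil$. Then $q\to\infty$ and $K^{2q}\lesssim1$. Since $D(t)\le s^2$, some integer $0\le a<q$ has $D(K^{-2a-2})\le s^{2/q}D(K^{-2a})$. Set
\[t_1=K^{-2a},\qquad t_2=t_1/K,\qquad t_3=t_2/K,\qquad\Delta_b=\{(i,j):|B_{ij}|\ge t_b\},\]
and write $D=|\Delta_1|$. Then $t_3\gtrsim1$, so $\zeta=o(t_3)$. By Lemma~\ref{lem:close},
\[G\triangle G'\subset\Delta_1\subset\Delta_2\subset\Delta_3,\qquad|\Delta_3|\lesssim D\lesssim\sqrt\sigma\,sk.\]

Call a row \emph{heavy} if it contains more than $1/\theta$ elements of $\Delta_2$. Call a column \emph{heavy} if it contains more than $k/10$ elements of $\Delta_2$. Let $P$ consist of $\Delta_3$ and all elements of $G$ in heavy columns. Then $|P|\lesssim D$, so $P$ satisfies the hypothesis of Lemma~\ref{lem:cover}. For $i\ne i'$, write $E_{ii'}=\sum_l\tau_l$, where
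\begin{equation}\label{eq:tau}
\tau_l=A_{il}A_{i'l}-A'_{il}A'_{i'l}=B_{i'l}A_{il}+A'_{i'l}B_{il}.
\end{equation}
If $\tau_l\ne0$, then $i$ and $i'$ both lie in $I_l$ or both lie in $I'_l$. So at most $2\Lambda$ terms are nonzero.

\paragraph{Step 1: heavy rows contain $o(D)$ elements of $\Delta_1$.}
Let $\cS$ be the set of heavy rows and $m=|\cS|$. Lemma~\ref{lem:rows} gives $\theta m<k^\eps$. For $i\in\cS$, apply (R3) with $L=R_i\cup R'_i$ and $L_0=\{j:(i,j)\in\Delta_2\}$. By \eqref{eq:half} and $\Lambda|L|\lesssim1/\theta$, at least $k^{2\eps}/(4\theta)$ rows $i'$ of $G$ meet $L$ in a single element, which lies in $L_0$. For each of them $i'\ne i$ and
\[E_{ii'}=\langle\beta_i,\rho_{i'}\rangle+\langle\rho'_i,\beta_{i'}\rangle.\]
The first inner product has exactly one nonzero term, of magnitude at least $t_2$. The second has at most $\Lambda+1$ nonzero terms. Hence some $l\in R'_i$ has
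\[|B_{i'l}|\ge\frac{t_2-2\zeta}{M(\Lambda+1)}\ge t_3.\]
Summing over $i$ and applying \eqref{eq:mix} to $G'$,
\[\frac{mk^{2\eps}}{4\theta}\le\sum_{(i,l)\in G',\ i\in\cS}c_l(t_3)\lesssim(\theta m+1)D+mk\lesssim k^\eps D+\frac m\theta.\]
Thus $m/\theta\lesssim k^{-\eps}D$. The heavy rows contain at most $3wm\lesssim m/\theta$ elements of $\Delta_1$, which is $o(D)$.

\paragraph{Step 2: heavy columns contain $o(D)$ elements of $\Delta_1$.}
Take $T_j=I_j$ for heavy $j$ and $T_j=\emptyset$ otherwise. Fix a heavy column $j$. By Lemma~\ref{lem:partner}, at least $k^2/4000$ pairs $(i,i')$ have $|N_j(i,i')|>t_2/(10M)$. Discard the diagonal pairs and the pairs contained in $I_l$ for a partner $l\ne j$. If $j$ is not its own partner, also discard the fewer than $h^2$ pairs contained in $I'_j$. By (R1) and \eqref{eq:few}, we have discarded $o(k^2)$ pairs.

For a remaining pair, $E_{ii'}-N_j(i,i')$ is the sum of $\tau_l$ over the $l\ne j$ that are not partners of $j$. One such $l$ has $|\tau_l|\ge t_2/(40M\Lambda)$. By \eqref{eq:tau}, either $(i,l)$ or $(i',l)$ lies in $\Delta_3$. Both $I_l$ and $I'_l$ meet $I_j$ in fewer than $h$ elements, so $(i,i',j)$ or $(i',i,j)$ is covered. Each heavy column therefore supplies $\Omega(k^2)$ covered triples. By Lemma~\ref{lem:cover}, there are $\lesssim\sqrt\sigma D/k$ heavy columns. Each contains at most $3k$ elements of $\Delta_1$.

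\paragraph{Step 3: the remaining elements.}
Now take $T_j=\{i':(i',j)\in\Delta_1\}$ for all $j$. For each row $i'$ that is not heavy, apply (R3) with
\[L=\{l:(i',l)\in\Delta_2\},\qquad L_0=\{j:(i',j)\in\Delta_1,\ j\text{ not heavy}\}.\]
We have $(1-\theta)^{|L|}\ge1/3$. By Steps 1 and 2, the sizes of the sets $L_0$ add up to $(1-o(1))D$. Since $\Lambda|\Delta_2|=o(kD)$, we obtain at least $(\frac16-o(1))kD$ triples $(i,i',j)$ with $j\in L_0$ and $R_i\cap L=\{j\}$.

Discard the triples with $(i,j)\in\Delta_2$. There are at most $kD/10$ of them, since $j$ is not heavy. The others have $i\ne i'$ and $i\in I_j\cap I'_j$. Next discard those with $i\in J_f$ for some $f\notin\{j,s+j\}$ such that $|J_f\cap T_j|\ge h$. For each $j$ there are $\lesssim\sigma^{-2}$ such $f$ by \eqref{eq:few}, and each $J_f$ meets $I_j\cap I'_j$ in at most $\Lambda$ elements. So this removes $o(kD)$ triples, and at least $kD/20$ remain.

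For a remaining triple, \eqref{eq:tau} gives $|\tau_j|\ge t_1-Mt_2$. Hence some $l\ne j$ has $|\tau_l|\ge t_1/(4\Lambda)=25M^2t_2$. Because $R_i\cap L=\{j\}$, we have $|B_{i'l}A_{il}|\le Mt_2$. So $|B_{il}|\ge t_2$, and the triple is covered. Lemma~\ref{lem:cover} now gives $kD\lesssim\sqrt\sigma\,kD$, a contradiction. We conclude that $G=G'$.

\paragraph{Step 4: the weights.}
As in \cite{AR}, we read off the weights from pairs of rows that share exactly one column. Fix $j$ and put $z_i=A'_{ij}/A_{ij}$ for $i\in I_j$. Given $i_1,i_2\in I_j$, take $i_3$ from (R4). For $i\in\{i_1,i_2\}$ we have $E_{ii_3}=A_{ij}A_{i_3j}(1-z_iz_{i_3})$, so $|1-z_iz_{i_3}|\le2\zeta$. Lemma~\ref{lem:ratio} shows that $|\ba_j\mp\ba'_j|_\infty\le4M\zeta$ for one choice of sign.
\end{proof}

\section{Conclusion and future directions}

Without generic weights, the exponent $\frac12$ in the density bound of \cite{AR} is an information-theoretic limit, and the exact threshold is $s\theta^2=\frac12\log(r\theta)$. Any theorem for denser random supports must use more about the weights than their magnitudes. This is consistent with identifiability at constant density for independent Gaussian weights. By Corollary~\ref{cor:BG}, however, exact recovery above our threshold is fragile throughout the range $\theta\to0$.

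Three questions remain open. First, we do not know how much of the range of Theorem~\ref{thm:upper} can be reached in polynomial time. Second, our proof of recovery needs the ratio between weights to be $s^{o(1)}$, and it would be interesting to allow all nonzero weights. Third, our construction makes a single row ambiguous. This settles exact recovery and recovery in the metric $d$, but it leaves open the threshold for recovering most of the entries.

\appendix
\section{Proofs of structural properties}\label{app:structure}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We use the inequalities in Appendix~\ref{app:conc}.

(R1) For the sizes, use \eqref{eq:bern} with $x=\Lambda$. The intersection sizes are binomial with mean at most $\lambda\le\log s$, so \eqref{eq:chernoff} applies with $x=\Lambda/2$. Take a union bound.

(R2) Use \eqref{eq:chernoff} with $x=\Lambda(|\cS|+|L|)$. There are at most $(2s)^b$ pairs with $|\cS|+|L|=b$, and $\sum_{b\ge1}(2s)^be^{-\Lambda b}=o(1)$.

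(R3) The count is binomial with mean at least $k|L_0|(1-\theta)^{|L|}$. Use the lower tail in \eqref{eq:chernoff} with $x=\Lambda|L|$. There are at most $(2s)^b$ pairs $(L_0,L)$ with $|L|=b$.

(R4) Condition on rows $i_1,i_2$, with both containing $j$ and with sizes as in (R1). By \eqref{eq:half}, each other row independently has the required property with probability at least $(1-o(1))\theta k^{-1+2\eps}$. The probability that none does is at most $\exp(-k^{2\eps}/2)$. Take a union bound over at most $s^3$ triples.

(R5) Fix a sketch of size $\nu\ge1$, and condition on the rows of $G$ in which $W$ is nonzero. This determines $Y$, which vanishes on those rows. The other entries of $G$ are still independent. If $Y\ne0$, apply \eqref{eq:chernoff} to $\sum_G|Y_{ij}|/|Y|_\infty$. The failure probability is at most $e^{-\Lambda\nu}$. There are $s^{O(\nu)}$ sketches of size $\nu$, so a union bound applies. A sketch of size zero has output zero.
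\end{proof}

The next proof combines random sparsification, as in Maurey's empirical method \cite{Pis}, with a union bound over short descriptions, in the spirit of Kleitman and Winston \cite{KW}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Round the entries of $U,V,W$ toward zero to multiples of $s^{-3}$. This changes $Z$ by $\lesssim1$ in the norm $|\cdot|_1$ and increases none of the counts in the statement. So we may assume that the entries are already of this form.

Independently keep each index $f\in[2s]$ with probability $\sigma$ and each row $i'\in[r]$ with probability $1/h$. Let $\tilde Z_{ij}$ be $h/\sigma$ times the sum of those terms of $Z_{ij}$ for which both $f$ and $i'$ are kept. Expectations below refer only to this sampling. We have $\E\tilde Z=Z$. Since the sum excludes $i'=i$, the variable $\tilde Z_{ij}$ is independent of whether row $i$ is kept.

Fix $(i,j)$. By (R1), each $i'$ occurs in at most $2\Lambda$ nonzero terms of $Z_{ij}$, so there are $\lesssim k$ nonzero terms in all. By the definition of $\cH$, each $f$ occurs in fewer than $h$ of them. First sample the indices $f$ and rescale by $1/\sigma$. This gives a sum of independent variables, each of magnitude $\lesssim h/\sigma=\sigma k$, whose expected magnitudes add up to $\lesssim k$. By \eqref{eq:bern} with $x=\Lambda$, the sum is within $\lesssim\sqrt\sigma\,k$ of $Z_{ij}$. The same inequality shows that $\lesssim\sigma k$ terms survive. Conditionally on these events, sample the rows and rescale by $h$. Again the summands have magnitude $\lesssim\sigma k$, and their expected magnitudes add up to $\lesssim k$. So, outside an event of probability $O(s^2e^{-\Lambda})$,
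\begin{equation}\label{eq:uniform}
|\tilde Z-Z|_\infty\lesssim\sqrt\sigma\,k,\qquad|\tilde Z|_\infty\lesssim k.
\end{equation}
All quantities below are at most polynomial in $s$, so this event contributes $o(1)$ to their expectations.

Form a sketch from the kept columns of $U$, the kept rows of $V-\eta[\one_G\ \one_G]$ and of $W$, the set $\cH$ and the bit $\eta$. By \eqref{eq:few}, $|\cH|\lesssim\sum_j|T_j|/h$. So the size $\nu$ of the sketch satisfies
\begin{equation}\label{eq:size}
\E\nu\lesssim\sigma|U|_0+\frac1h\Big(\big|V-\eta[\one_G\ \one_G]\big|_0+\sum_j|T_j|\Big).
\end{equation}
Each row of its output is either zero or the corresponding row of $(\sigma/h)\tilde Z$, and the latter holds for every row that is not kept. Apply (R5) and take expectations:
\begin{align*}
\Big(1-\frac1h\Big)\sum_{(i,j)\in G}|Z_{ij}|
&\le\E\sum_{(i,j)\in G}|\tilde Z_{ij}|\,\one\{i\text{ is not kept}\}\\
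&\le2\theta\,\E|\tilde Z|_1+\Lambda\,\E\big[\nu|\tilde Z|_\infty\big].
\end{align*}
Both $Z$ and $\tilde Z$ vanish outside the $m$ nonzero rows of $U$. So \eqref{eq:uniform} gives $\theta\,\E|\tilde Z|_1\lesssim\theta|Z|_1+\sqrt\sigma\,kwm+1$. In the nonnegative case, $\E|\tilde Z|_1=|Z|_1$ exactly. The second term is $\lesssim k\,\E\nu+1$. Substituting \eqref{eq:size} and $k/h=\sigma^{-2}$ finishes the proof.
\end{proof}

\section{Concentration inequalities}\label{app:conc}

Let $Y=\sum_aY_a$ be a sum of independent variables, and let $x>0$. If $0\le Y_a\le1$, then $\E e^Y\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$. Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\prob(Y\ge2\E Y+x)\le e^{-x},\qquad\prob\big(Y\le\tfrac12\E Y-x\big)\le e^{-x}.
\end{equation}
If $|Y_a|\le b$ and $\sum_a\E|Y_a|\le\mu$, then $\operatorname{Var}Y\le b\mu$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
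\prob\big(|Y-\E Y|>\sqrt{2b\mu x}+2bx\big)\le2e^{-x}.
\end{equation}

\end{document}
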